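# Near-Optimal Control with Feed-Forward for Transportation on Any Graph in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon linear quadratic control of a transportation network on an arbitrary directed graph. The model has delays, losses, forecast demand, unconstrained variables, and positive penalties on levels, production and link flows. For a stabilizable network with $n$ states we construct a dynamic controller whose cost is within a factor $1+\varepsilon$ of the optimum. Its randomized synthesis takes $\tilde O(n/\varepsilon)$ arithmetic operations. The same bound holds in expectation for each time step in which a bounded number of forecast dates is revised. The spread of the weights, a stabilizability constant and the forecast horizon enter these bounds only through logarithms. We also show that reaching inverse polynomial accuracy is at least as hard as detecting directed cycles of any fixed length in sparse graphs.

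## 1 Introduction

The subject of this paper is the computational cost of linear quadratic (LQ) control for large transportation networks. The Riccati equation delivers the optimal law $u=Kx$. For $n$ states, however, standard solvers use of the order of $n^3$ operations, and the dense gain can cost $n^2$ operations at every time step.

Several general methods reduce this cost. System level synthesis [4] imposes sparsity on the closed loop, which by itself does not bound the loss of performance. Truncating $K$ is nearly optimal when its entries decay quickly with distance and neighborhoods grow slowly [5]. Fast Riccati solvers exist when the data have off-diagonal blocks of low rank [6]. A transportation network need not meet these conditions. Its graph may be highly meshed, and a surplus may have to be shared by all nodes over a long time.

Our main result is that no condition on the graph is needed. For the model below, a $(1+\varepsilon)$-optimal controller can be both synthesized and run in time nearly linear in $n/\varepsilon$, with polylogarithmic dependence on the conditioning of the problem. The controller is dynamic and time-varying. It computes on sparse auxiliary graphs, whose edges need not be physical links. A second result gives evidence that the polynomial dependence on $1/\varepsilon$ cannot be removed.

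### 1.1 Problem Formulation

Take any directed graph with $N$ nodes. Link $e$ has an integer delay $\tau_e\ge1$ and a yield $\beta_e\in[0,1]$. Node $i$ retains a fraction $\alpha_i\in[0,1]$ of its level. The dynamics are

$$z_i[t+1]=\alpha_iz_i[t]-\sum_{e\text{ leaves }i}u_e[t]+\sum_{e\text{ enters }i}\beta_eu_e[t-\tau_e]+v_i[t]+d_i[t].\tag{1}$$

Here $z_i$ is a level, $u_e$ a flow, $v_i$ a production and $d_i$ a disturbance. Only some nodes need be producers, and $v_i\equiv0$ at the others. The variables are deviations from a nominal schedule and may have either sign. The state consists of the levels and the goods in transit, so its dimension is $n=N+\sum_e\tau_e$. The problem is

$$\text{minimize}\quad \mathbb E\sum_{t=0}^\infty\Big(\sum_iq_iz_i[t]^2+\sum_ir_iv_i[t]^2+\sum_ep_eu_e[t]^2\Big)\tag{2}$$

over all causal policies. The weights are positive and scaled to lie in $[1,U]$.

Heyden, Pates and Rantzer [1] solved this problem exactly for a lossless directed path with $p_e=0$. Their optimal input, including feed-forward, is obtained by two sweeps along the path. Adlercreutz and Pates [2] and Hansson and Löfberg [3] have since found sparse factorizations of the optimal gain for transportation on trees. It is also proved in [2] that the factorization used there exists for all matrices with the pattern of a graph only if the graph is a tree.

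For general graphs one can run a fast Laplacian solver on the network expanded in time. The work is then $n$ times the settling time, which is of order $\sqrt{r/q}$ even for a single node. We are not aware of an earlier nearly linear bound for general graphs that avoids this factor.

### 1.2 Result Preview

The decisions in a time interval affect the rest of time through at most $2n$ numbers. We call a choice of these numbers an *order* for the interval. The least cost of filling an order $y$ is $y^TS^{-1}y$, where $S$ is a scaled and grounded graph Laplacian. The matrix $S$ is generally dense, but it has a sparse spectral approximation. Such approximations for intervals of length $1,2,4,\dots$ can be built from one another.

The controller keeps orders for dyadic intervals, short ones in the near future and long ones further away. New information is divided among these intervals by one sparse linear solve. When an interval begins, its order is divided between its two halves. Each disturbance therefore passes through only logarithmically many approximate decisions, however long its effect lasts.

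Several ingredients are known. Time-expanded networks go back to [7], and coarsening them in time is used in [8]. Doubling is a classical Riccati method [9], and Peng and Spielman [10] combined repeated squaring with sparsification. We use the Laplacian algorithms of [11, 12] and the scaling idea of [13, 14]. Superposing disturbance responses and feeding back their residuals is familiar from [4, 15], and dyadic grouping from [16]. The contributions here are the controller, its closed-loop guarantee and the reduction in Theorem 2.

## 2 Results

Let the $\sigma$-fields $\mathcal F_t$ describe the growing information at times $t=0,1,\dots$. The initial state is $\mathcal F_0$-measurable and $d[t]$ is $\mathcal F_{t+1}$-measurable. Both are square integrable. A policy is causal if $u[t]$ and $v[t]$ are $\mathcal F_t$-measurable.

**Assumption 1.** At time $t$ the controller knows the state and the forecasts $\hat d^t[s]=\mathbb E[d[s]\mid\mathcal F_t]$, $s\ge t$. With $\hat d^{-1}=0$, these differ from $\hat d^{t-1}[s]$ only for $s$ in a set $D_t\subseteq\{t,\dots,t+H\}$ that is fixed in advance.

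This covers a known finite sequence of planned disturbances, white noise with any covariance, and rolling forecasts with revisions.

**Assumption 2.** A number $\kappa\ge1$ is known with the following property. For every node $i$, if the initial state is zero and the only disturbance is $d_i[0]=1$, then the optimal cost is at most $\kappa$.

Such a $\kappa$ exists exactly when (1) is stabilizable. Section 4 gives explicit values. For $0<\varepsilon\le1$ put

$$\Lambda=100\,n^2U\kappa(H+1)/\varepsilon .$$

The notation $\tilde O$ hides a fixed power of $\log\Lambda$. Running times count arithmetic operations on real numbers.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 succeeds with probability at least $1-1/\Lambda$, and then the following hold.*

1. *It has used $\tilde O(n/\varepsilon)$ operations.*
2. *For every initial state and every disturbance process as above, the cost (2) under Algorithm 2 is at most $1+\varepsilon$ times the infimum over all causal policies.*
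3. *Step $t$ of Algorithm 2 takes $\tilde O\big((1+|D_t|)\,n/\varepsilon\big)$ operations in expectation. Between steps it stores $\tilde O(n/\varepsilon+nH)$ numbers.*

The controller of [1] is exact. The next theorem shows what stands in the way of an equally fast exact method for general graphs with link costs.

**Theorem 2.** *Let $\gamma\ge1$. Suppose that an algorithm computes, from the network data and the initial state, the first input of a $(1+\varepsilon)$-optimal input sequence for (2) in time $n^{\gamma+o(1)}(U/\varepsilon)^{o(1)}$. It need only handle acyclic lossless networks with unit delays, production in every node and $d=0$. Then for every fixed $k\ge3$, a randomized algorithm detects directed $k$-cycles in graphs with $m$ edges in time $m^{\gamma+o(1)}$, in the same model of computation.*

Both proofs are in the appendix and are outlined in Section 5.

**Remark 1.** The $k$-cycle hypothesis [17] states that no exponent $\gamma<2$ works for all $k$. If it holds, logarithmic dependence on both $U$ and $1/\varepsilon$ requires essentially quadratic time. The hypothesis is unproved, and Theorem 2 does not depend on it.

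**Remark 2.** Free links, as in [1], can be given a small weight $p$ at the price of factors $\log(1/p)$ in the running time. Theorem 1 then bounds the cost by $(1+\varepsilon)(C+pF)$, where $C$ is the original cost of any causal policy and $F$ is its expected sum of squared flows.

The algorithms work on the time-expanded network, which we now describe. Let $\hat z[t+1]$ be the right-hand side of (1) with $d[t]$ replaced by $\hat d^t[t]$. Put $\hat z[0]=0$ and $\zeta=z-\hat z$. A *plan* is a sequence $f[t]=(\hat z[t+1],u[t],v[t])$. Its cost is $\|f\|^2=\sum_tf[t]^TWf[t]$, where $W=\operatorname{diag}(q,p,r)$. The Euclidean norm is written $|\cdot|$.

A *site* is a pair $(i,s)$ of a node and a date $s\ge0$, with unit vector $\mathbf e_{i,s}$. Let $B_t$ have the columns

$$\mathbf e_{i,t}-\alpha_i\mathbf e_{i,t+1},\qquad \mathbf e_{i,t}-\beta_e\mathbf e_{j,t+\tau_e},\qquad-\mathbf e_{i,t}$$

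for $\hat z_i[t+1]$, for $u_e[t]$ with $e:i\to j$, and for $v_i[t]$ at a producer, respectively. Then (1) is equivalent to

$$Bf:=\sum_tB_tf[t]=\sum_tw^t .\tag{3}$$

The *news* $w^t$ vanishes at dates before $t$, and for $s\ge t$ it is

$$w^t(i,s)=\hat d_i^t[s]-\hat d_i^{t-1}[s]+1_{\{s=t\}}\alpha_i\zeta_i[t]+1_{\{t=0\}}\!\!\sum_{e\text{ enters }i,\ \tau_e>s}\!\!\beta_eu_e[s-\tau_e].$$

Let $\ell_i$ be the largest delay into node $i$, or $1$ if no link enters it. Put

$$X_t=\{(i,s):t\le s<t+\ell_i\}.$$

Then $|X_t|\le n$, and the columns of $B_t$ are supported on $X_t\cup X_{t+1}$. The *boundary* of a time interval $I=[a,c)$ is $\partial I=X_a\cup X_c$, and an order for $I$ is a vector supported there. Vectors and matrices are extended by zero when they are added.

Fix the parameters

$$T=2^h\in[\Lambda^3,2\Lambda^3),\qquad\eta=\Lambda^{-8},\qquad\delta^2=\frac{\varepsilon}{100(h+1)},\qquad\theta=\Lambda^{-C_0h},$$

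where $C_0$ is a sufficiently large absolute constant. Define

$$L_I=\sum_{t\in I}\big(B_tW^{-1}B_t^T+\eta\,\mathrm{Id}_{X_t\cup X_{t+1}}\big),\qquad S_I=\operatorname{Sc}(L_I,\partial I).\tag{4}$$

Here $L_I$ acts on the sites $V_I=\{(i,s):a\le s<c+\ell_i\}$, and $\operatorname{Sc}(A,C)$ is the Schur complement of $A$ onto $C$. We write $A\approx_\delta A'$ if $e^{-\delta}A'\preceq A\preceq e^\delta A'$. The routine $\textsf{Schur}(A,C,\delta)$ of Lemma 3 returns a sparse matrix that is $\approx_\delta\operatorname{Sc}(A,C)$. An interval is *dyadic* if it has the form $[l2^j,(l+1)2^j)$ with $0\le j\le h$.

**Algorithm 1: Synthesis.** The matrix $\hat S_I$ of a dyadic interval is the time shift of the one computed for $[0,|I|)$.

1. Set $\hat S_{[0,1)}=L_{[0,1)}$.
2. For $j=1,\dots,h$, set
$$\hat S_{[0,2^j)}=\textsf{Schur}\big(\hat S_{[0,2^{j-1})}+\hat S_{[2^{j-1},2^j)},\ \partial[0,2^j),\ \delta/h\big).$$
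3. Set $\hat Y=\textsf{Schur}(\hat S_{[0,T)},X_0,\delta)$.

To *split* a vector $y$ among consecutive dyadic intervals $I_1,\dots,I_m$, where $y$ is supported on the union of their boundaries, solve

$$\Big(\sum_l\hat S_{I_l}\Big)\lambda=y\quad\text{and set}\quad y_l=\hat S_{I_l}\lambda .\tag{5}$$

All on-line systems are solved to relative residual $\theta$. In (5), each entry of the residual is added to the first $y_l$ whose boundary contains that site, so that $\sum_ly_l=y$ exactly.

**Algorithm 2: Control at time $t$.** The controller stores orders $y_I$ for dyadic intervals $I$ and a carry $\rho^t$. All are initially zero.

1. Set $b^t=w^t+\rho^t$.
2. Start from the dyadic interval of length $T$ that contains $t$, and the next one. Bisect every interval $[a,c)$ with $a<s<c$ for some $s\in D_t\cup\{t\}$, until none is left. Let $\mathcal P_t$ consist of the resulting intervals that start at or after $t$.
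3. Split $b^t$ among $\mathcal P_t$ and add the parts to the stored orders.
4. For $j=h,\dots,1$, if $2^j$ divides $t$, remove the order of $[t,t+2^j)$, split it between the two halves, and add the parts to their orders.
5. Remove the order $y$ of $[t,t+1)$ and solve $L_{[t,t+1)}\lambda=y$. Set $f[t]=W^{-1}B_t^T\lambda$ and $\xi[t]=y-B_tf[t]$.
6. Apply the components $u[t]$ and $v[t]$ of $f[t]$.
7. Set $\rho^{t+1}=\xi[t]-\sum_i\xi[t](i,t)\,(\mathbf e_{i,t}-\alpha_i\mathbf e_{i,t+1})$.

The controller does not use $\hat Y$. That matrix approximates the inverse of the Riccati solution, in the following sense. Let

$$J_t(w)=\min\{\|f\|^2:\ Bf=w,\ f[s]=0\text{ for }s<t\}.$$

When $d=0$, the optimal cost is $\sum_iq_iz_i[0]^2+J_0(w^0)$, and $w^0$ is supported on $X_0$.

**Corollary 1.** *If Algorithm 1 succeeds, $\hat Y$ has $\tilde O(n/\varepsilon)$ nonzero entries, and every $w$ supported on $X_0$ satisfies*

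$$e^{-\sqrt\varepsilon}J_0(w)\le w^T\hat Y^{-1}w\le e^{\sqrt\varepsilon}J_0(w).$$

## 3 Implementation

### 3.1 The Two Algorithms and the Control Law

Time invariance means that only $h+1=O(\log\Lambda)$ matrices $\hat S_I$ are stored. They do not depend on the disturbance statistics. The horizon $T$ is a large polynomial, but no object of size $T$ is formed.

A time step consists of $\tilde O(1)$ diagonally dominant solves and sparse matrix products. With the parallel solver of [10], its expected depth is therefore polylogarithmic.

The term $\eta\,\mathrm{Id}$ in (4) lets a plan violate (3) at a high price. This makes every order fillable, even on an interval shorter than a delay. The violation is $\xi[t]$, and line 7 returns it to the controller at the next step.

### 3.2 Receding Horizon

In receding horizon operation one new date becomes visible at each step, so $D_t=\{t+H\}$ for $t\ge1$. The work per step then depends on $H$ only through logarithms. As a small illustration, take $T=16$, $t=5$ and $D_5=\{11\}$. Line 2 gives

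$$[5,6),\ [6,8),\ [8,10),\ [10,11),\ [11,12),\ [12,16),\ [16,32).$$

Orders placed at earlier times stay where they are. They are merged with later ones as line 4 refines them.

Unbiased forecasts are needed for the comparison with the optimum. Stability does not need them, because inequality (9) below holds for every sequence of news.

## 4 Examples

We give analytical examples in place of simulations. In three common cases $\kappa$ can be read off from the data.

- If every node produces, the disturbance can be canceled at once, and $\kappa=U$ works.
- If $\alpha_i\le\alpha<1$ for all $i$, doing nothing gives $\kappa=U/(1-\alpha^2)$.
- If the network is lossless, connected as an undirected graph, and has at least one producer, then $\kappa=nU$ works. Store the unit for $\sum_e\tau_e$ steps and then route it to a producer along a simple path. A link traversed backwards carries flow $-1$ at a correspondingly earlier date, which is still nonnegative. At most $n$ variables are nonzero, and each is $\pm1$.

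The next example shows why we do not insert an approximate Riccati solution into the usual gain formula. Take two unconnected lossless producers with $q_1=q_2=1$ and $R=\operatorname{diag}(r_1,r_2)=\operatorname{diag}(M^2,1)$, where $M$ is large. The Riccati solution is $P=\operatorname{diag}(P_1,P_2)$ with $P_1=\Theta(M)$ and $P_2=\Theta(1)$. Add off-diagonal entries $\omega\sqrt{P_1P_2}$, with $0<\omega<1$, to obtain $\hat P$. Then $(1-\omega)P\preceq\hat P\preceq(1+\omega)P$.

The gain computed from $\hat P$ gives $z[t+1]=(R+\hat P)^{-1}Rz[t]$. The smallest eigenvalue in $\hat Px=\mu Rx$ satisfies $\mu\le P_1/M^2$, and the second row gives $x_2^2=\Theta(\omega^2M)x_1^2$. Starting from $x$, the closed loop costs at least $x_2^2/(2\mu)=\Omega(\omega^2M^2)x_1^2$. The optimal cost is $O(M)x_1^2$. For any fixed accuracy $\omega$ the ratio is unbounded, since the error is committed again at every step.

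## 5 Proof Idea

The optimal cost is bounded below by a sum with one term $J_t(w^t)$ for each piece of news. It is therefore enough to respond to each $w^t$ linearly and almost optimally.

Each column of $B$ has at most two nonzero entries, of opposite signs. The matrices in (4) thus have nonpositive off-diagonal entries and can be scaled to grounded Laplacians. This permits the sparse doubling in Algorithm 1.

A split is an exact minimization for slightly wrong quadratic forms, so it increases the true cost by a factor $1+O(\delta^2)$. Each piece of news meets $h+1$ levels of splits. The quadratic loss is why the sparsifiers have size $\tilde O(n/\varepsilon)$ rather than $\tilde O(n/\varepsilon^2)$. A small gain argument handles the carry.

Theorem 2 builds on the observation in [1] that free transport along a path pools the quantities at different nodes at shifted times. Two such pools can ask, for all vertices of a graph at once, whether a walk returns to its starting point.

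## 6 Conclusions and Future Work

For stabilizable transportation networks with positive quadratic weights and unconstrained flows, near-optimal control with feed-forward takes nearly linear time on every graph. High accuracy is at least as hard as sparse cycle detection.

Three questions remain open. We do not know whether a static gain can meet the same bounds, whether the communication can be confined to the physical links at a similar cost, or what the best exponent of $1/\varepsilon$ is. The logarithmic factors have not been optimized, and practical performance has not been tested.

## Appendix

A *Stieltjes matrix* is symmetric and positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative, and its Schur complements are Stieltjes.

For $A\succ0$, the number $x^T\operatorname{Sc}(A,C)x$ is the minimum of the quadratic form of $A$ over all extensions of $x$. Hence Schur complements compose, and they preserve eigenvalue bounds and the relation $\approx_\delta$. Also, $\operatorname{Sc}(A,C)^{-1}$ is the $C$-block of $A^{-1}$.

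The absolute column sums of $B$ are at most $2$ and its absolute row sums are at most $3n$. Therefore

$$|Bf|^2\le6n|f|^2\le6n\|f\|^2,\qquad |w|^2\le6nJ_t(w).\tag{6}$$

Superposing time shifts of the plans in Assumption 2 gives $J_t(w)^{1/2}\le\sqrt\kappa\,|w|_1$ for finitely supported $w$ on dates at least $t$. In particular,

$$J_t(w)\le n\kappa|w|^2\quad\text{if $w$ is supported on }X_t.\tag{7}$$

We first bound the optimum from below.

**Lemma 1.** *The cost of a causal policy is $C_\zeta+\mathbb E\|f\|^2$, where $C_\zeta\ge0$ does not depend on the policy. Moreover,*

$$\mathbb E\|f\|^2\ge J:=\sum_t\mathbb EJ_t(w^t).$$

*Proof.* We have $\zeta[0]=z[0]$ and $\zeta[t+1]=d[t]-\hat d^t[t]$. The latter has zero mean given $\mathcal F_t$, while $\hat z[t+1]$ is $\mathcal F_t$-measurable. This gives the first claim with $C_\zeta=\mathbb E\sum_{t,i}q_i\zeta_i[t]^2$.

The news $w^t$ is $\mathcal F_t$-measurable, and $\mathbb E[w^t\mid\mathcal F_{t-1}]=0$ for $t\ge1$. Suppose $\mathbb E\|f\|^2<\infty$. Put $f^0=\mathbb E[f\mid\mathcal F_0]$ and $f^t=\mathbb E[f\mid\mathcal F_t]-\mathbb E[f\mid\mathcal F_{t-1}]$. By causality $f^t$ vanishes before time $t$, and by (3), $Bf^t=w^t$. The $f^t$ are orthogonal, so $\mathbb E\|f\|^2\ge\sum_t\mathbb E\|f^t\|^2\ge J$. ∎

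A *relaxed plan* is a pair $g=(f,\xi)$ with $\xi[t]$ supported on $X_t\cup X_{t+1}$. Its cost is $\|g\|^2=\|f\|^2+|\xi|^2/\eta$, and its balance is $\sum_t(B_tf[t]+\xi[t])$.

**Lemma 2.** *The matrix $L_I$ is Stieltjes with eigenvalues in $[\eta,8n]$. The least cost of a relaxed plan on $I$ with balance $y$ is $y^TL_I^{-1}y$, which equals $y^TS_I^{-1}y$ if $y$ is supported on $\partial I$. If $I$ is partitioned into intervals $I_l$, then*

$$\sum_lS_{I_l}=\operatorname{Sc}\Big(L_I,\bigcup_l\partial I_l\Big).$$

*Proof.* The signs follow from the form of the columns of $B_t$. Each site of $V_I$ lies in $X_t\cup X_{t+1}$ for at least one and at most $2n$ times $t\in I$. Together with (6), this gives the eigenvalue bounds. The cost formula is the usual least-norm formula.

Let $I_l=[a,c)$. A site $(i,s)\in V_{I_l}\setminus\partial I_l$ has $a+\ell_i\le s<c$, so it belongs to no other set $V_{I_{l'}}$. Since $L_I=\sum_lL_{I_l}$, the minimization over these sites separates over $l$. ∎

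We use two published results.

- **Linear systems** [11]. Let $A\succ0$ be symmetric and diagonally dominant with $m$ nonzero entries. A vector $x$ with $\|x-A^{-1}b\|_A\le\vartheta\|A^{-1}b\|_A$ can be found with probability at least $1/2$ in time $m\log^{O(1)}(m)\log(2/\vartheta)$.
- **Schur complements** [12, Theorem 2.2]. Let $A$ be the Laplacian of a connected graph with $\nu$ vertices, $m$ edges and positive weights. Let $C$ be a set of vertices and $0<\delta'\le1/2$. With probability at least $1-\pi$, a Laplacian $\approx_{\delta'}\operatorname{Sc}(A,C)$ with $O(|C|\delta'^{-2}\log(\nu/\pi))$ nonzero entries is found in time $(m+\nu\delta'^{-2})\log^{O(1)}(\nu/\pi)$.

The next lemma transfers these results to Stieltjes matrices by the method of [13, 14].

**Lemma 3.** *Let $A$ be Stieltjes, of dimension $\nu\le\Lambda^{O(1)}$, with $m$ nonzero entries and eigenvalues in $[\Lambda^{-9},\Lambda]$.*

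1. *A vector $\lambda$ with $|A\lambda-b|\le\theta|b|$ can be found in expected time $\tilde O(m)$.*
2. *For $\delta'\le1/2$, with probability at least $1-\Lambda^{-2}$, a Stieltjes matrix $\textsf{Schur}(A,C,\delta')\approx_{\delta'}\operatorname{Sc}(A,C)$ with $\tilde O(|C|\delta'^{-2})$ nonzero entries is found in time $\tilde O(m+\nu\delta'^{-2})$.*

*Proof.* For $0\le\mu\le2\Lambda\sqrt\nu$ write $A_\mu=A+\mu\,\mathrm{Id}$. Call $x$ a scaling of $A_\mu$ if every entry of $A_\mu x$ lies in $[1/2,3/2]$. Then $x>0$, because $A_\mu^{-1}\ge0$. It follows that

$$\frac1{2(\Lambda+\mu)}\le x_i\le2\sqrt\nu\,\Lambda^9 .$$

With $Z=\operatorname{diag}(x)$, the matrix $ZA_\mu Z$ has nonpositive off-diagonal entries and positive row sums, so it is diagonally dominant. Its condition number is $\Lambda^{O(1)}$. Given a scaling, we can thus solve systems in $A_\mu$ to relative residual $\vartheta$ in expected time $\tilde O(m\log(2/\vartheta))$. The residual is checked, and the solve is repeated if necessary.

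For $\mu=2\Lambda\sqrt\nu$, the vector $\mathbf 1/\mu$ is a scaling. Given a scaling for $\mu$, let $\mu'=\mu/2$, or $\mu'=0$ if $\mu\le\Lambda^{-9}$. The symmetric matrix $A_{\mu'}A_\mu^{-1}$ has eigenvalues in $[1/2,1]$. Iterative refinement for $A_{\mu'}x'=\mathbf 1$, using solves in $A_\mu$ of relative residual $1/4$, therefore contracts the residual by $3/4$ per iteration. After $O(\log\Lambda)$ iterations $x'$ is a scaling of $A_{\mu'}$. After $O(\log\Lambda)$ such rounds we have a scaling of $A$. Since $\log(1/\theta)=O(\log^2\Lambda)$, part 1 follows.

The matrix $ZAZ$ arises from the Laplacian of a connected graph by deleting the row and column of one ground vertex. Apply [12] to $C$ together with that vertex, delete the vertex, and undo the scaling. Allowing $O(\log\Lambda)$ repetitions of each solve and taking $\pi=\Lambda^{-3}$ gives part 2. ∎

Suppose from now on that all calls in Algorithm 1 succeed. By Lemma 2 and induction on $j$, we have $\hat S_I\approx_{j\delta/h}S_I$ when $|I|=2^j$. Thus

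$$\hat S_I\approx_\delta S_I\quad\text{for every dyadic }I.\tag{8}$$

Lemma 2 also shows that a sum of matrices $\hat S_I$ over consecutive intervals has eigenvalues in $[\eta/2,16n]$. So Lemma 3 applies at each step of this induction and to every system in Algorithm 2.

**Lemma 4.** *If (5) is solved exactly and $I=\bigcup_lI_l$, then*

$$\sum_ly_l^TS_{I_l}^{-1}y_l\le\frac{y^TL_I^{-1}y}{1-4\delta^2}.$$

*Proof.* On tuples of orders define $\langle x,x'\rangle=\sum_lx_l^TS_{I_l}^{-1}x'_l$, with norm $\|\cdot\|_S$. Define $\langle\cdot,\cdot\rangle_\wedge$ in the same way from the $\hat S_{I_l}$. By (8),

$$|\langle x,x'\rangle-\langle x,x'\rangle_\wedge|\le2\delta\|x\|_S\|x'\|_S .$$

Among tuples with sum $y$, the tuple $\hat x=(y_l)$ from (5) minimizes $\langle x,x\rangle_\wedge$. Let $x^*$ minimize $\langle x,x\rangle$. By Lemma 2,

$$\|x^*\|_S^2=y^T\Big(\sum_lS_{I_l}\Big)^{-1}y=y^TL_I^{-1}y .$$

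The difference $\Delta=\hat x-x^*$ has sum zero, so $\langle x^*,\Delta\rangle=0=\langle\hat x,\Delta\rangle_\wedge$. Hence $\|\Delta\|_S^2=\langle\hat x,\Delta\rangle\le2\delta\|\hat x\|_S\|\Delta\|_S$. Finally,

$$\|\hat x\|_S^2=\|x^*\|_S^2+\|\Delta\|_S^2\le\|x^*\|_S^2+4\delta^2\|\hat x\|_S^2.\qquad∎$$

Next we show that the horizon $T$ is long enough.

**Lemma 5.** *If $b$ is supported on dates in $[t,t+H+n)$ and $c\ge t+T$, then*

$$b^TL_{[t,c)}^{-1}b\le(1+1/\Lambda)J_t(b).$$

*Proof.* Let $f$ attain $J_t(b)$, and let $E(s)$ be its cost from time $s$ on. For $s\ge t+H+n$ put $y_s=\sum_{s'\ge s}B_{s'}f[s']$. This vector vanishes at dates before $s$. At all other dates it equals $-\sum_{s-n\le s'<s}B_{s'}f[s']$, because $b$ vanishes there. It is therefore supported on $X_s$, and (6) gives

$$|y_s|^2\le6n\big(E(s-n)-E(s)\big).$$

By optimality and (7), $E(s)=J_s(y_s)\le6n^2\kappa\,(E(s-n)-E(s))$. Thus $E(s)\le(1-1/\Lambda)E(s-n)$. Starting from $s=c-n$, this can be applied at least $(T-H-2n)/n\ge\Lambda^2$ times. So $E(c-n)\le e^{-\Lambda}J_t(b)$.

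Restrict $f$ to $[t,c)$ and set $\xi[c-1]=y_c$. This relaxed plan has balance $b$, and its cost is at most $(1+6n\Lambda^8e^{-\Lambda})J_t(b)$. The claim follows since $\Lambda\ge100n$. ∎

Lines 2–5 of Algorithm 2 map a sequence $b=(b^t)$ causally to a relaxed plan $\tilde{\mathcal A}(b)$. Let $\mathcal A$ be the same map with exact solves. The partitions $\mathcal P_t$ are fixed in advance, so $\mathcal A$ is linear and $\mathcal Ab=\sum_t\mathcal A_tb^t$. Below, $b^t$ is supported on $X_t$ and the dates in $D_t$, and $|b|^2=\sum_t|b^t|^2$.

**Lemma 6.** *The relaxed plan $\mathcal A_tb^t$ vanishes outside $[t,t+2T)$, and*

$$\|\mathcal A_tb^t\|^2\le(1+\varepsilon/10)J_t(b^t),\qquad\|\tilde{\mathcal A}(b)-\mathcal Ab\|\le\Lambda^{-2}|b| .$$

*Proof.* An order has received all its contributions before it is removed. The map can therefore be viewed as $h+2$ stages acting on the array of all orders. The first stage performs line 3 for all $t$. The next $h$ stages split all orders of length $2^h,\dots,2$ in turn. The last stage performs line 5 for all $t$.

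Consider a single input $b^t$. The intervals of $\mathcal P_t$ partition some $[t,c)$ with $t+T<c\le t+2T$. By Lemmas 4 and 5, after the first stage

$$\sum_Iy_I^TS_I^{-1}y_I\le(1-4\delta^2)^{-1}(1+1/\Lambda)J_t(b^t).$$

The intervals that hold orders remain disjoint. By Lemma 4, each of the next $h$ stages multiplies the sum by at most $(1-4\delta^2)^{-1}$. At the end the sum equals $\|\mathcal A_tb^t\|^2$, by Lemma 2. The total factor is at most

$$\frac{1+0.01\varepsilon}{1-0.04\varepsilon}\le1+\varepsilon/10 .$$

For the second bound, note that all matrices involved have eigenvalues in $[\Lambda^{-9},\Lambda]$. A split has at most $2T$ parts, and an interval receives parts from line 3 at no more than $2T$ times. Hence there is $K=\Lambda^{O(1)}$ such that each exact stage has norm at most $K$, and its inexact version differs from it by at most $\theta K$ times the norm of its input. By induction over the stages, the total error is at most

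$$\big((1+\theta)^{h+2}-1\big)K^{h+2}|b| .$$

This is at most $\Lambda^{-2}|b|$ when $C_0$ is large enough. ∎

*Proof of Theorem 1.* Algorithm 1 makes $h+1\le\Lambda$ calls to $\textsf{Schur}$. Each is on a matrix of dimension at most $3n$ with $\tilde O(n/\varepsilon)$ nonzero entries, at accuracy $\delta/h$ or $\delta$. Lemma 3 gives the success probability and part 1.

The partition $\mathcal P_t$ has at most $2+(1+|D_t|)h$ intervals, and line 4 makes at most $h$ splits. Lemma 3 gives the time bound in part 3. At most two stored orders have length $T$. Every other interval with a stored order at time $t$ is half of a dyadic interval that meets $[t,t+H]$. There are $O(H+h)$ such intervals, which gives the storage bound.

We turn to part 2. Let $g=(f,\xi)=\tilde{\mathcal A}(w+\rho)$ be the relaxed plan computed by the controller. Obtain $\bar f[t]$ from $f[t]$ by adding $\xi[t](i,t)$ to its component $\hat z_i[t+1]$. By line 7,

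$$B_tf[t]+\xi[t]=B_t\bar f[t]+\rho^{t+1}.$$

The carry $\rho^{t+1}$ is supported on $X_{t+1}$, and $|\rho^{t+1}|^2\le2|\xi[t]|^2$. Splits preserve sums, so after step $t$

$$\sum_{s\le t}B_s\bar f[s]+\rho^{t+1}+\sum_Iy_I=\sum_{s\le t}w^s .$$

The carry and the remaining orders vanish at date $t$. Hence $\bar f$ satisfies (3). It has the same inputs $u$ and $v$ as $f$, so it is the true closed-loop plan. Moreover,

$$\|\bar f\|\le(1+\sqrt{U\eta})\|g\|\le(1+1/\Lambda)\|g\| .$$

Let a subscript $s$ on a norm denote restriction to times at most $s$. At most $2T$ of the plans $\mathcal A_t\rho^t$ overlap at any time. By Lemma 6 and (7),

$$\|\mathcal A\rho\|_s^2\le4Tn\kappa\,|\rho|_s^2\le\Lambda^4|\rho|_s^2,\qquad\text{while}\qquad|\rho|_s\le\sqrt2\,\Lambda^{-4}\|g\|_s .$$

Causality and Lemma 6 now give

$$\|g\|_s\le\|\mathcal Aw\|_s+\Lambda^{-2}|w|_s+(\Lambda^2+\Lambda^{-2})|\rho|_s\le\|\mathcal Aw\|+\Lambda^{-2}|w|+\Lambda^{-1}\|g\|_s .$$

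Letting $s\to\infty$, we obtain for every realization

$$\|\bar f\|\le\frac{1+1/\Lambda}{1-1/\Lambda}\Big(\|\mathcal Aw\|+\Lambda^{-2}|w|\Big).\tag{9}$$

The maps $\mathcal A_t$ are fixed and linear, and the $w^t$ are martingale differences. Therefore

$$\mathbb E\|\mathcal Aw\|^2=\sum_t\mathbb E\|\mathcal A_tw^t\|^2\le(1+\varepsilon/10)J .$$

By (6), $\mathbb E|w|^2\le6nJ$. Minkowski's inequality in (9), together with $1/\Lambda\le\varepsilon/100$, gives

$$\big(\mathbb E\|\bar f\|^2\big)^{1/2}\le(1+0.03\varepsilon)(1+0.06\varepsilon)\sqrt J\le\sqrt{(1+\varepsilon)J}.$$

Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* Lemma 3 gives the number of nonzero entries. By (8), $\hat Y\approx_{2\delta}\operatorname{Sc}(L_{[0,T)},X_0)$. So $w^T\hat Y^{-1}w$ is within a factor $e^{2\delta}$ of $\|g\|^2$, where $g=(f,\xi)$ is the cheapest relaxed plan on $[0,T)$ with balance $w$.

Lemma 5 gives $\|g\|^2\le(1+1/\Lambda)J_0(w)$. Conversely, $\xi$ has at most $2nT$ entries, so

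$$J_0(w)^{1/2}\le\|f\|+\sqrt\kappa\,|\xi|_1\le\big(1+\sqrt{2nT\kappa\eta}\big)\|g\|\le(1+1/\Lambda)\|g\| .$$

The claim follows from $2\delta+2/\Lambda\le\sqrt\varepsilon$. ∎

*Proof of Theorem 2.* We first apply color coding [18]. Color the vertices at random with residues modulo $k$, and keep the edges that increase the color by one. A closed walk of length $k$ in the remaining graph is a $k$-cycle, and a given $k$-cycle survives with probability at least $k^{-k}$. It therefore suffices to detect closed walks of length $k$. Let the vertices be $0,\dots,\nu-1$, where we may assume $\nu\le2m$.

Build a lossless network with unit delays and layers $0,\dots,k$.

- Layer $0$ is a directed path $x_0\to\dots\to x_{\nu-1}$, in which $x_j$ represents vertex $j$.
- Each of the layers $1,\dots,k-1$ is a copy of the vertex set.
- Layer $k$ is a directed path $x'_0\to\dots\to x'_{\nu+k-1}$, in which $x'_{j+k}$ represents vertex $j$.
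- For each edge $(j,j')$ and each $l<k$, a cross link goes from the representative of $j$ in layer $l$ to that of $j'$ in layer $l+1$.

This network is acyclic, and $n=O(m)$ for fixed $k$. Put

$$r=n^3,\qquad\frac1\mu=100n^2(6n)^{k+1},\qquad U=r\mu^{-(k+1)},\qquad\chi=\frac{\mu^k}{n^2},\qquad\varepsilon=\frac{(\chi/100)^2}{2U}.$$

Path links have weight $1$ and cross links have weight $r/\mu$. Every node has $r_i=r$ and $q_i=U$. The initial state is a unit level at $x'_0$. Note that $U/\varepsilon=m^{O(k^2)}$.

The optimal plan is $f^*=W^{-1}B^T(BW^{-1}B^T)^{-1}\mathbf e_{x'_0,0}$. Hence $-v^*_{x_0}[0]$ is the entry between the sites $(x_0,0)$ and $(x'_0,0)$ of

$$G=\big(\mathrm{Id}+rL_{\rm path}+\mu L_{\rm cross}+\mu^{k+1}L_{\rm store}\big)^{-1}.$$

Here the three matrices $L$ are the Laplacians on the sites formed by the path links, the cross links and storage. By (6), each has norm at most $6n$.

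Let $G_0=(\mathrm{Id}+rL_{\rm path})^{-1}$. It is block diagonal, and it is the identity on the middle layers. Each block belongs to a path of $\ell\le n$ sites, whose Laplacian has no nonzero eigenvalue below $4/\ell^2$. Every entry of the block is therefore at least

$$\frac1\ell-\frac{\ell^2}{4r}\ge\frac1{2n}.$$

The blocks that contain our two sites are $\{(x_j,j)\}_j$ and $\{(x'_j,j)\}_j$.

Dropping the storage term changes $G$ by at most $6n\mu^{k+1}$ in norm. What remains is

$$\sum_{l\ge0}\mu^lG_0(-L_{\rm cross}G_0)^l .$$

The terms with $l>k$ have total norm at most $2(6n\mu)^{k+1}$. These two errors together are at most $3(6n\mu)^{k+1}=0.03\chi$.

The matrix $G_0$ preserves layers, and $L_{\rm cross}$ changes the layer by at most one. So the terms with $l<k$ do not contribute to our entry. In the term $l=k$, every factor $-L_{\rm cross}$ must advance one layer along a cross link. A walk from $j$ to $j'$ then leads from the site $(x_j,j)$ to the site $(x'_{j'+k},j+k)$. The latter lies in the block of $(x'_0,0)$ exactly when $j'=j$. This term is therefore zero if there is no closed walk of length $k$, and at least $\mu^k/(2n)^2=\chi/4$ otherwise.

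The optimal cost is at most $U+r\le2U$. A $(1+\varepsilon)$-optimal plan $f$ thus satisfies

$$\|f-f^*\|^2=\|f\|^2-\|f^*\|^2\le2\varepsilon U=(\chi/100)^2 .$$

Consequently $-v_{x_0}[0]\le0.04\chi$ if there is no closed walk, and $-v_{x_0}[0]\ge0.21\chi$ if there is one. One call to the assumed algorithm decides which case holds, in time $m^{\gamma+o(1)}$. ∎
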